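# A SHORT PROOF THAT OCBA WITH A CONSTANT INITIAL SAMPLE SIZE CONVERGES AT MOST POLYNOMIALLY FAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of a theorem of Wu and Zhou: with two designs and a constant initial sample size $N_0$, the sequential algorithm OCBA+ selects the wrong design with probability at least of order $T^{-(N_0-1)}$, where $T$ is the budget. The proof uses only the strong law of large numbers and the convexity of $x^{N_0}$. It needs no concentration inequality, no $\chi^2$ distribution, and no independence between sample means and sample variances. The exponent comes from a birthday problem, namely the chance that $N_0$ outputs fall into the same one of $T$ cells. The argument gives the same exponent for any number of designs, and also for the original and the randomized OCBA algorithms.

## 1 INTRODUCTION

Fixed budget Ranking and Selection asks how to divide $T$ simulation runs among $K$ designs so that the probability of false selection (PFS) is small. The Optimal Computing Budget Allocation (OCBA) algorithm of Chen et al. 2000 takes $N_0$ initial samples of each design, and then lets the estimated means and variances direct the remaining runs. For normal outputs, any fixed positive allocation fractions give an exponentially small PFS (Glynn and Juneja 2004). Wu and Zhou 2018a discovered that estimating the fractions can destroy this behavior. Their main theorem (Theorem 1 there and here) is a polynomial lower bound on the PFS of their variant OCBA+ when $K=2$ and $N_0$ is constant.

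The simplest earlier proof that we know of is in the extended version, Wu and Zhou 2018b, which obtains a lower bound of order $T^{-(K-1)(N_0-1)}$ for $K$ designs. It rests on three lemmas about the normal sample variance and on the independence of the normal sample mean and variance. Later work treats OCBA with known variances (Li and Gao 2022) and large deviations of plug-in rules after an equal-allocation pilot (Li and Wan 2026). Related polynomial tails arise in normal bandits with unknown variances, where they too are derived from the $\chi^2$ law (Cowan et al. 2015).

This note makes two contributions.

1. We prove Theorem 1 at full strength in three short steps, with no auxiliary lemma. The strategy of "freezing" a design after a misleading initial sample is due to Wu and Zhou. What we replace is the analysis of how likely this is.
2. The same steps give a lower bound of order $T^{-(N_0-1)}$ for every $K$ and for all three algorithms OCBA, OCBA+ and OCBAR. This removes the factor $K-1$ from the exponent in Wu and Zhou 2018b. For OCBAR, it strengthens the sub-exponential statement of both papers to a polynomial bound.

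For completeness, we also derive their exponential upper bound for a linearly growing $N_0$.

## 2 PROBLEM SETUP

Let $X_{ir}$ be the $r$th output of design $i\in\{1,\dots,K\}$. We regard each infinite sequence $X_{i1},X_{i2},\dots$ as drawn in advance, so that an algorithm only decides how much of it to read.

**Assumption 1**

1. $K\ge2$ and $\mu_1>\mu_2\ge\dots\ge\mu_K$.
2. The outputs are mutually independent, and $X_{ir}\sim\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$.

The sample mean and variance of the first $n\ge 2$ outputs are

$$\bar X_{i,n}=\frac1n\sum_{r=1}^nX_{ir},\qquad S_{i,n}^2=\frac1{n-1}\sum_{r=1}^n(X_{ir}-\bar X_{i,n})^2=\frac1{n(n-1)}\sum_{q<r\le n}(X_{iq}-X_{ir})^2 .$$

The last expression shows that outputs lying in an interval of length $h$ have $S_{i,n}\le h$.

We write $N_i$ for the current number of runs of design $i$, and abbreviate $\bar X_i=\bar X_{i,N_i}$ and $S_i=S_{i,N_i}$. The current leader is $\hat b=\arg\max_i\bar X_i$. Every algorithm returns the final leader, and $\mathrm{PFS}(T)$ is the probability that this is not design 1. We discard the null event on which a sample variance vanishes or two designs have equal sample means.

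## 3 THE OCBA ALGORITHMS

All three algorithms start with $N_0\ge2$ runs of each design and iterate while $\sum_iN_i\le T$. Each iteration first computes the fractions $\hat\alpha_i=\beta_i/\sum_j\beta_j$, where

$$\beta_i=\frac{S_i^2}{(\bar X_{\hat b}-\bar X_i)^2}\quad(i\ne\hat b),\qquad \beta_{\hat b}=S_{\hat b}\sqrt{\sum_{i\neq\hat b}\frac{\beta_i^2}{S_i^2}} .\tag{1}$$

It then allocates runs as follows.

- **OCBA+** gives one run to a design maximizing $\hat\alpha_i/N_i$.
- **OCBAR** gives one run to a design drawn from the distribution $(\hat\alpha_1,\dots,\hat\alpha_K)$.
- **OCBA** raises each $N_i$ to $\max\{N_i,\lfloor\hat\alpha_iT'\rfloor\}$. The working budget $T'$ starts at $KN_0$ and increases by a fixed $\Delta\ge1$ after each iteration.

For $K=2$, equation (1) gives $\hat\alpha_1/\hat\alpha_2=S_1/S_2$, so OCBA+ runs the design with the larger $S_i/N_i$.

These are the conventions of Wu and Zhou 2018a. The proofs below apply unchanged to those of Wu and Zhou 2018b, where the loop requires $\sum_iN_i<T$ and, for OCBA, also $T'\le T$.

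## 4 CONVERGENCE ANALYSIS

Section 4.1 contains the entire proof of the main theorem. Section 4.2 extends it, and Section 4.3 treats a growing initial sample size.

### 4.1 Constant $N_0$ in OCBA+

**Theorem 1** (Wu and Zhou 2018a) Under Assumption 1 with $K=2$, run OCBA+ with a fixed $N_0\ge2$. There is a constant $C>0$, independent of $T$, such that

$$\mathrm{PFS}(T)\ge\frac{C}{(T-N_0)^{N_0-1}},\qquad\forall T\ge2N_0 .$$

The idea is to put a fixed floor under both estimates of design 2. If the initial outputs of design 1 are low and nearly coincide, then design 1 looks inferior and almost noiseless, and it is never run again.

*Proof.*

1. *A floor for design 2.* Almost surely, $S_{2,n}>0$ for every $n\ge2$. The strong law of large numbers, applied to $X_{2r}$ and $X_{2r}^2$, gives $\bar X_{2,n}\to\mu_2$ and $S_{2,n}\to\sigma_2>0$. Hence $\inf_n\bar X_{2,n}>-\infty$ and $\inf_nS_{2,n}>0$ almost surely. We can therefore fix $a\in\mathbb R$ and $s>0$, not depending on $T$, such that
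$$G=\{\bar X_{2,n}>a\ \text{ and }\ S_{2,n}>s\ \text{ for all }n\ge2\}$$
has probability at least $1/2$.

2. *A coincidence for design 1.* Cut $(a-s,a]$ into $T$ cells of length $s/T$, and let $p_j$ be the probability that $X_{11}$ falls into cell $j$. The sum $p=\sum_jp_j=\mathbb P(a-s<X_{11}\le a)$ is positive and does not depend on $T$. Let $B$ be the event that $X_{11},\dots,X_{1N_0}$ all fall into the same cell. By convexity,
$$\mathbb P(B)=\sum_{j=1}^Tp_j^{N_0}\ge T\Big(\frac pT\Big)^{N_0}.\tag{2}$$
On $B$ we have $\bar X_{1,N_0}\le a$ and $S_{1,N_0}\le s/T$.

3. *Design 1 is frozen.* Suppose that $G\cap B$ occurs. At any iteration that begins with $N_1=N_0$, we have $N_2\le T$ and so
$$\frac{S_1}{N_1}\le\frac sT<\frac{S_2}{N_2}.$$
The run therefore goes to design 2. By induction $N_1=N_0$ at termination, when $\bar X_1\le a<\bar X_2$ and the selection is false.

The events $G$ and $B$ concern different designs, so they are independent. Since $T\le2(T-N_0)$,

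$$\mathrm{PFS}(T)\ge\mathbb P(G)\,\mathbb P(B)\ge\frac{p^{N_0}}{2\,T^{N_0-1}}\ge\frac{(p/2)^{N_0}}{(T-N_0)^{N_0-1}}.\qquad\square$$

An event of the form $G$ already appears in Wu and Zhou 2018b, where its probability is estimated by summing tail bounds. No such estimate is needed, because any floor will do, however low. The strong law is used in a similar way by Li et al. 2023, to study the minimum of a running average. Inequality (2) is the classical fact that equally likely birthdays make a coincidence least likely. Here it controls the mean and the variance of design 1 at once, so their joint law is never needed.

The table shows what has been removed. Lemma numbers refer to the paper in that column, and the middle proof is the one given there for OCBA.

| Task | Wu and Zhou 2018a | Wu and Zhou 2018b | This proof |
|---|---|---|---|
| Keep $S_{2,n}$ away from 0 | $\chi^2$ bound of Laurent and Massart 2000 (Lemma 2), then an infinite union bound split in two | Tail bounds and a series estimate (Lemmas 3.1, 3.2) | Strong law |
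| Make $S_{1,N_0}$ of order $1/T$ | $\chi^2$ law and a Gaussian small-ball estimate | Small-ball estimate (Lemma 3.3) | Inequality (2) |
| Control the means as well | Independence of the mean from the whole variance path (Lemma 1, Corollary 2) | A second series estimate, and independence of mean and variance | No further step |

The proof also shows that the slow rate is not a Gaussian effect. We used only that the output distributions have finite variances and no atoms, and that design 1 gives positive probability to every open interval.

### 4.2 Constant $N_0$ in All Three Algorithms

Wu and Zhou 2018a suggest handling $K\ge3$ by freezing only the best design, but point out that their independence lemma may no longer help. Their extended version freezes $K-1$ designs instead, which multiplies the exponent by $K-1$. The argument above lets us carry out the original suggestion.

**Theorem 2** Under Assumption 1, run OCBA, OCBA+ or OCBAR with a fixed $N_0\ge2$. There is a constant $C>0$, independent of $T$, such that

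$$\mathrm{PFS}(T)\ge C\,T^{-(N_0-1)},\qquad\forall T\ge KN_0 .$$

The additional ingredient is to keep just one term under the square root in (1), a device taken from Wu and Zhou 2018b. It applies whichever competitor is leading, so the competitors need not be frozen.

*Proof.* Put $L=T+K+\Delta$, with $\Delta=0$ for OCBA+ and OCBAR. Step 1, applied to the finitely many designs $i\ne1$, gives $a$ and $s>0$ such that

$$G=\{\bar X_{i,n}>a\ \text{ and }\ S_{i,n}>s\ \text{ for all }i\ne1,\ n\ge2\}$$

has probability at least $1/2$. Define $B$ as in Step 2 but with $L$ cells, so that $\mathbb P(B)\ge p^{N_0}L^{1-N_0}$.

On $G\cap B$, whenever $N_1=N_0$ we have $\hat b\ne1$ and $S_1\le s/L<S_{\hat b}/L$. Equation (1) gives $\beta_{\hat b}\ge S_{\hat b}\beta_1/S_1$, and hence

$$\hat\alpha_1<\frac{\hat\alpha_{\hat b}}L\le\frac1L .\tag{3}$$

We check that (3) keeps design 1 frozen.

1. *OCBA+.* Since $N_{\hat b}\le L$, we have $\hat\alpha_1/N_1<\hat\alpha_{\hat b}/N_{\hat b}$. Design 1 is not chosen.

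2. *OCBA.* The first working budget is at most $T$. An iteration with working budget $T'$ ends with $\sum_iN_i\ge\sum_i\lfloor\hat\alpha_iT'\rfloor>T'-K$. If another iteration follows, then $T'<T+K$, and so the next working budget $T'+\Delta$ is less than $L$. Thus every iteration has $T'\le L$, and (3) gives $\lfloor\hat\alpha_1T'\rfloor=0$.

3. *OCBAR.* Generate the draws from independent uniform variables $U_1,U_2,\dots$ on $(0,1)$, independent of the outputs, with design 1 chosen at iteration $t$ exactly when $U_t\le\hat\alpha_1$. There are at most $L$ iterations. By (3), design 1 is not chosen if the event $H=\{U_1,\dots,U_L>1/L\}$ also occurs. This event is independent of $G\cap B$, and $\mathbb P(H)=(1-1/L)^L\ge1/4$.

By induction, $N_1=N_0$ and $\hat b\neq1$ at termination on $G\cap B$ (on $G\cap B\cap H$ for OCBAR). Therefore $\mathrm{PFS}(T)\ge\frac18p^{N_0}L^{1-N_0}$, and $L\le(1+K+\Delta)T$ gives the claim. $\square$

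Since also $\mathrm{PFS}(T)\le1$, Theorem 2 implies $T^{-1}\log\mathrm{PFS}(T)\to0$. It thus contains Theorem 3 of Wu and Zhou 2018a and both parts of Theorem 3.1 of Wu and Zhou 2018b.

### 4.3 Exponential Rate with a Growing $N_0$

The last result is Theorem 4 of Wu and Zhou 2018a. Its original proof is already short, and we claim no new idea for it. We keep their midpoint argument and replace their sum over sample sizes by a standard maximal inequality, which makes the constants explicit.

**Theorem 3** Under Assumption 1, run any of the three algorithms with $N_0=\lfloor\alpha_0T/K\rfloor\ge2$, where $\alpha_0\in(0,1)$ is fixed. Put $m=(\mu_1+\mu_2)/2$ and $d_i=m-\mu_i$. Then

$$\mathrm{PFS}(T)\le\sum_{i=1}^KC_i\exp\Big(-\frac{d_i^2\alpha_0T}{2\sigma_i^2K}\Big),\qquad C_i=\exp\Big(\frac{d_i^2}{2\sigma_i^2}\Big).$$

In their notation $d_1=-\delta/2$ and $d_i=\bar\delta_i$ for $i\ge2$, so the exponents agree with theirs.

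*Proof.* A false selection requires $\bar X_1\le m$, or $\bar X_i\ge m$ for some $i\ne1$. In either case there are $i$ and $n\ge N_0$ with $d_i(\bar X_{i,n}-\mu_i)\ge d_i^2$. For this pair,

$$M_{i,n}:=\prod_{r=1}^n\exp\Big(\frac{d_i(X_{ir}-\mu_i)-d_i^2/2}{\sigma_i^2}\Big)\ge C_i^{\,n}\ge C_i^{N_0}.$$

For each fixed $i$, the factors are independent with mean one, so $(M_{i,n})_n$ is a nonnegative martingale of mean one. Any such martingale satisfies $\mathbb P(\sup_nM_{i,n}\ge\lambda)\le1/\lambda$ for all $\lambda>0$ (Ville 1939). Hence $\mathrm{PFS}(T)\le\sum_iC_i^{-N_0}$, and $N_0\ge\alpha_0T/K-1$ gives the claim. $\square$

## REFERENCES

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10(3):251–270.

Cowan, W., J. Honda, and M. N. Katehakis. 2015. "Normal Bandits of Unknown Means and Variances: Asymptotic Optimality, Finite Horizon Regret Bounds, and a Solution to an Open Problem". arXiv:1504.05823.

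Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585. Piscataway, New Jersey: IEEE.

Laurent, B., and P. Massart. 2000. "Adaptive Estimation of a Quadratic Functional by Model Selection". *Annals of Statistics* 28(5):1302–1338.

Li, Y., and S. Gao. 2022. "Convergence Rate Analysis for Optimal Computing Budget Allocation Algorithms". arXiv:2211.14722.

Li, Z., W. Fan, and L. J. Hong. 2023. "The (Surprising) Sample Optimality of Greedy Procedures for Large-Scale Ranking and Selection". arXiv:2303.02951.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Ville, J. 1939. *Étude Critique de la Notion de Collectif*. Paris: Gauthier-Villars.

Wu, D., and E. Zhou. 2018a. "Provably Improving the Optimal Computing Budget Allocation Algorithm". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

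Wu, D., and E. Zhou. 2018b. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.
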